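# Decoupling, Angular Integrals and Convergence to Equilibrium in Partially Damped Analytic Langevin Systems with Constant Mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic Hamiltonian systems with position space $\mathbb R^n$, a constant mass matrix and a real analytic confining potential. They are coupled to a Langevin heat bath through finitely many real analytic functions of the position, so that noise and damping may act on as little as one degree of freedom. We prove that every initial probability density converges to the Maxwell-Boltzmann density (in $L^1$, and in relative entropy if this is initially finite) if and only if two obstructions are absent. The first is a subsystem decoupled from the rest of the system and from the bath. The second is a conserved polynomial in the angular momenta about some point. No bracket or genericity condition is assumed. As a consequence, the stochastic system converges to equilibrium whenever its noise-free version comes to rest from a set of initial states of positive measure. An example shows that this implication fails for position-dependent mass. Another example, based on the octonions, shows that the second obstruction can occur without any continuous Euclidean symmetry.

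## 1. Introduction

A mechanical system is rarely in contact with its environment through all of its degrees of freedom. Friction and thermal noise usually act at a boundary, a joint or a few particles, and the other variables exchange energy with the bath only through internal forces. Without noise, the Barbashin-Krasovskii-LaSalle (BKL) principle [3, 15] tells whether such partial damping brings the system to rest: it does so if no nontrivial motion can hide from the dampers. With noise, the corresponding question is whether the probability density function (PDF) of the state converges to the Maxwell-Boltzmann PDF.

Vladimirov [24] compares these two settings for systems in which every momentum variable is forced and damped. He splits the relative entropy into a position part and a conditional momentum part, and shows that they behave like the potential and kinetic energies in the deterministic BKL argument. For fully damped Langevin dynamics, the entropy is now known to decay at explicit rates under suitable convexity and functional inequalities; see [17] and its references. Under partial damping, convergence itself is in doubt. It is then natural to ask whether the analogy of [24] is an implication: does deterministic stability force stochastic convergence? More generally, what can prevent convergence?

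For harmonic systems, the answer is Kalman's rank condition, and the only obstruction is a normal mode which does not touch the bath [6, 10, 18]. For anharmonic systems, the standard approach verifies Hörmander's bracket condition [14] throughout the phase space. This has been done for chains [9], and for networks under conditions on the graph or on the inequivalence of the couplings [7, 8]. Hairer [13] deduces controllability of conservative systems from the same hypothesis. Camanes [6] obtains uniqueness of the invariant measure from LaSalle's condition together with an asymptotic strong Feller property at the equilibrium, which he verifies in the harmonic case. These are sufficient conditions, and a mere reflection symmetry can make the bracket condition fail on an invariant subspace. We are not aware of a necessary and sufficient condition covering general anharmonic potentials.

The present paper gives such a condition. We assume that the position space is Euclidean, the mass matrix is constant, the potential is real analytic and confining, and the bath acts along the gradients of real analytic coupling functions. Theorem 7.2 shows that all initial PDFs converge to equilibrium unless the system has a decoupled subsystem or conserves a polynomial in the angular momenta. Thus, invariant tori and the other integrals of isolated systems create no further obstructions once a bath is attached. The criterion is also equivalent to the bracket condition at a single point, and to controllability on an open set of full measure. It implies that deterministic stability does force stochastic convergence in this class. It also implies that a system without a decoupled subsystem converges if, at one equilibrium, the linearly undamped modes have distinct nonzero frequencies. No rate of convergence is asserted.

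The proof studies the functions of position along whose gradients the bath can effectively push the system. They form an algebra closed under the inner product of gradients, which is a form of the symmetric product of mechanical control theory [16]. The regular level sets of this algebra are equidistant. Here we borrow ideas from the geometry of equidistant partitions: their relation to polynomial algebras [19, 20], equifocality [1], and the soul construction and splitting arguments of [4, 12]. Since our level sets are not known in advance to form a foliation, we prove the required facts directly. Confinement then yields a splitting of the Hamiltonian. What remains is a group generated by polynomial shears, to which the invariant theory of [2] applies.

Section 2 describes the systems, and Section 3 introduces the two obstructions. Section 4 reduces convergence to a property of Poisson brackets. Section 5 develops the geometry of the position functions, and Section 6 uses it to split the Hamiltonian. Section 7 proves the criterion and its corollaries. Section 8 gives examples which delimit the result. Section 9 concludes.

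## 2. Stochastic Hamiltonian Systems with Partial Damping

The state $x=(q,p)$ consists of a position $q\in\mathbb R^n$ and a momentum $p\in\mathbb R^n$. A constant mass matrix $M$ is reduced to the identity by the change $(q,p)\mapsto(M^{1/2}q,M^{-1/2}p)$. Lengths, orthogonality and angular momenta refer to the new coordinates, in which
$$
H(x)=\tfrac12|p|^2+V(q).
$$
The bath has inverse temperature $\beta>0$ and acts through coupling functions $K=(K_1,\dots,K_m):\mathbb R^n\to\mathbb R^m$. Throughout Sections 2–7, we assume that
$$
V,\ K\ \text{are real analytic},\qquad \lim_{|q|\to\infty}V(q)=+\infty,\qquad \int_{\mathbb R^n} e^{-\beta V(q)}dq<\infty. \tag{2.1}
$$
A prime denotes the gradient of a scalar function, and $K'$ is the $m\times n$ Jacobian matrix. The state process $X=(Q,P)$ satisfies
$$
dQ=P\,dt,\qquad dP=-(V'(Q)+F(Q)P)\,dt+\sigma(Q)\,dW, \tag{2.2}
$$
where $W$ is a standard Wiener process in $\mathbb R^m$ and
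$$
\sigma:=K'^{\rm T}\sqrt\Sigma,\qquad D:=\sigma\sigma^{\rm T},\qquad F:=\tfrac12\beta D. \tag{2.3}
$$
Here, $\Sigma(q)$ is any positive definite matrix of order $m$ depending smoothly on $q$. This covers every constant diffusion matrix $D\succeq0$ and every smooth $D(q)\succ0$. The choice $K=q_1$ describes a bath acting on one coordinate.

With the Poisson bracket $\{a,b\}:=\partial_qa^{\rm T}\partial_pb-\partial_pa^{\rm T}\partial_qb$, the generator is
$$
\mathcal L(a)=\{a,H\}-p^{\rm T}F\partial_pa+\tfrac12\operatorname{div}_p(D\partial_pa).
$$
The Maxwell-Boltzmann PDF $f_*\propto e^{-\beta H}$ satisfies $\mathcal L^\dagger(f_*)=0$. We write $\mathbf E_*$ for expectation when $X(0)$ has this PDF.

**Lemma 2.1.** *For almost every initial state, the solution of (2.2) exists for all $t\ge0$. The PDF $f_*$ is invariant.*

**Proof.** Replace $\sigma$, $F$ by $\chi\sigma$, $\chi^2F$, where $\chi(q)$ is smooth, compactly supported and equal to $1$ for $|q|\le R$. For the modified system, $\mathcal L(H)$ is bounded above, so there is no explosion. The identity $\mathcal L^\dagger(f_*)=0$ still holds, and $f_*$ is invariant by Echeverría's theorem [11, Theorem 4.9.17].

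For the stationary modified process, $\sup_{s\le t}|Q(s)|\le|Q(0)|+\int_0^t|P(s)|ds$, and the mean of the integral does not depend on $R$. Hence, the probability that $|Q|$ reaches $R$ by time $t$ tends to zero as $R\to\infty$. The original and modified processes agree until this happens, which proves both assertions. $\square$

If $X(0)$ has PDF $u_0f_*$, then $X(t)$ has PDF $f(t)=u(t)f_*$, where
$$
u(t)=\mathcal U_tu_0,\qquad (\mathcal U_tu_0)(X(t)):=\mathbf E_*(u_0(X(0))\mid X(t)).
$$
The semigroup $\mathcal U_t$ is contractive in $L^1(f_*)$ and $L^\infty$. By Jensen's inequality, $\int\Phi(u(t))f_*\,dx$ is nonincreasing for convex $\Phi$. In the sense of distributions, the Fokker-Planck-Kolmogorov equation reads
$$
\partial_tu=\widetilde{\mathcal L}(u):=\{H,u\}-p^{\rm T}F\partial_pu+\tfrac12\operatorname{div}_p(D\partial_pu). \tag{2.4}
$$
Following [24], we factorise $f=gh$ and $f_*=g_*h_*$ into position PDFs and conditional momentum PDFs. The relative entropy then splits as
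$$
\mathcal F:=\int f\ln\frac f{f_*}\,dx=\mathcal G+\mathcal H,\qquad 
\mathcal G:=\int g\ln\frac g{g_*}\,dq,\qquad \mathcal H:=\int f\ln\frac h{h_*}\,dx .
$$
We say that the system *thermalises* if, as $t\to\infty$, we have $\|f(t)-f_*\|_1\to0$ for every initial PDF, and $\mathcal F(t)\to0$ whenever $\mathcal F(0)<\infty$.

## 3. Decoupled Subsystems and Angular Integrals

The system has a *decoupled subsystem* if there is an orthogonal decomposition $\mathbb R^n=Y\oplus Z$, with $Z\ne\{0\}$ and $q=(y,z)$, such that
$$
V(q)=V_Y(y)+V_Z(z),\qquad K\ \text{does not depend on}\ z. \tag{3.1}
$$
An *angular integral* is a nonconstant function $J(q,p)$ which is a real polynomial in the angular momenta
$$
\ell_{jk}:=(q_j-o_j)p_k-(q_k-o_k)p_j
$$
about some point $o\in\mathbb R^n$ and satisfies
$$
\{J,V\}=\{J,K_1\}=\dots=\{J,K_m\}=0. \tag{3.2}
$$
Such a function automatically commutes with $|p|^2$. Neither notion involves $\beta$ or $\Sigma$.

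**Lemma 3.1.** *If there is a decoupled subsystem or an angular integral, then some nonconstant analytic function $J$ satisfies*
$$
\{J,H\}=0,\qquad K'\partial_pJ=0. \tag{3.3}
$$
*Moreover, there is an invariant PDF with $\mathcal F<\infty$, $\mathcal G>0$ and $\mathcal H>0$.*

**Proof.** In the first case, take $J=\frac12|p_z|^2+V_Z(z)$. In the second, take the angular integral, with its constant term removed. Then (3.3) holds. It gives $\mathcal L(J)=0$ and $\sigma^{\rm T}\partial_pJ=0$, so $J(X(t))$ is constant by the Ito lemma. Every PDF of the form $\Phi(J)f_*$ is therefore invariant.

In the first case, let $f=ce^{-J}f_*$. Then $g/g_*\propto e^{-V_Z}$ and $h/h_*\propto e^{-|p_z|^2/2}$ are nonconstant.

In the second case, let $f=ce^{-J^2}f_*$. The continuous function $g/g_*$ equals $c$ at $q=o$ and is smaller wherever $J(q,\cdot)\not\equiv0$, which is the case for almost all $q$. At such $q$, the ratio $h/h_*$ is nonconstant because $J(q,0)=0$.

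In both cases, $f/f_*$ is bounded, so that $\mathcal F<\infty$. $\square$

## 4. Poisson Brackets and the Invariance Principle

Let $\mathfrak g$ be the smallest linear space of functions which contains $K_1,\dots,K_m$ and is closed under the Poisson bracket and under $a\mapsto\{a,H\}$. Put
$$
\Omega:=\{x\in\mathbb R^{2n}:\ \{a'(x):a\in\mathfrak g\}=\mathbb R^{2n}\}.
$$
This set is open and, by analyticity, is either empty or of full measure.

The noise vector fields in (2.2) and the Hamiltonian vector fields of the $K_j$ are smooth linear combinations of each other. The damping term is also such a combination. Hence, $\Omega$ is the set on which the parabolic Hörmander condition holds, both for (2.2) and for (2.4).

**Lemma 4.1.** *Each connected component of $\Omega$ is invariant under the Hamiltonian flows of $H,K_1,\dots,K_m$.*

**Proof.** Any of these flows $\phi_t$ is complete and analytic. For $a\in\mathfrak g$, the curve $t\mapsto(a\circ\phi_t)'(x)$ is analytic, and its derivatives at $t=0$ lie in the subspace $\{b'(x):b\in\mathfrak g\}$. The whole curve therefore lies in this subspace. Thus, $\phi_t(x)\in\Omega$ implies $x\in\Omega$ for every real $t$. Since trajectories are connected, the assertion follows. $\square$

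The next lemma is a BKL argument for the PDF dynamics.

**Lemma 4.2.** *If $\Omega$ is nonempty and connected, then the system thermalises.*

**Proof.** First let $u_0$ be bounded. By Hörmander's theorem [14], the Banach space of bounded distributional solutions of (2.4) on $(0,1)\times\Omega$ is contained in $C^\infty$. The inclusion is continuous by the closed graph theorem. Hence, for some $t_k\to\infty$, the functions $u_k(s,x):=u(t_k+s,x)$ converge on this set, locally uniformly with all derivatives, to a solution $w$.

By Jensen's inequality,
$$
v_k(s):=\mathcal U_s(u(t_k)^2)-u_k(s)^2\ge0 .
$$
Also, $\int v_k(s)f_*dx=\int u(t_k)^2f_*dx-\int u(t_k+s)^2f_*dx$. This tends to zero uniformly in $s$, because $\int u(t)^2f_*dx$ is nonincreasing. Therefore,
$$
\partial_pu_k^{\rm T}D\,\partial_pu_k=(\partial_s-\widetilde{\mathcal L})v_k\to0
$$
in the sense of distributions on $(0,1)\times\Omega$. It follows that $\{K_j,w\}=0$ for all $j$, and (2.4) reduces to $\partial_sw=\{H,w\}$.

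The functions $a(x)$ with $\{a,w\}=0$ are closed under the Poisson bracket. They are also closed under bracketing with $H$, since
$$
\{\{H,a\},w\}=\{H,\{a,w\}\}-\partial_s\{a,w\}.
$$
Hence, they include $\mathfrak g$, and $\partial_xw=0$ on $\Omega$. Since $\Omega$ is connected and has full measure, dominated convergence gives $w=1$. The nonincreasing function $\|f(t)-f_*\|_1$ thus tends to zero. Contractivity extends this to all initial PDFs.

Now let $\mathcal F(0)<\infty$ and put $\eta(u):=u\ln u-u+1$. By the de la Vallée Poussin theorem, there is an increasing convex superlinear $\Phi$ with $\int\Phi(\eta(u_0))f_*dx<\infty$. Since $\Phi\circ\eta$ is convex, the functions $\eta(u(t))$ are uniformly integrable. They tend to zero in $f_*$-probability, so $\mathcal F(t)\to0$. $\square$

Both hypotheses of Lemma 4.2 will be obtained from one argument. For a linear space $\mathfrak h$ of real analytic functions on $\mathbb R^{2n}$, let $\mathcal A$ consist of its elements which depend only on $q$. We call $\mathfrak h$ *admissible* if the following conditions hold.

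**(A1)** It contains $1,K_1,\dots,K_m$ and is closed under products, Poisson brackets and the map $a\mapsto\{a,H\}$.

**(A2)** If $\varphi$ is analytic on $\mathbb R^n$ and $\varphi'(q)\in\{\psi'(q):\psi\in\mathcal A\}$ for almost all $q$, then $\varphi\in\mathcal A$.

To construct the first example, take $b_1,\dots,b_k\in\mathfrak g$ whose gradients are independent at some point, with $k$ as large as possible. Complete them to a coordinate system on a small coordinate box $\mathcal B$ around that point. Let $\mathfrak h_1$ consist of the analytic functions on $\mathbb R^{2n}$ whose restrictions to $\mathcal B$ depend only on $b_1,\dots,b_k$.

For the second example, suppose that $\Omega\ne\emptyset$, and let $w$ be the indicator function of one of its components. Let $\mathfrak h_2$ consist of the analytic functions $a$ with $\{a,w\}=0$ in the sense of distributions on $\mathbb R^{2n}$.

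**Lemma 4.3.** *The spaces $\mathfrak h_1$ and $\mathfrak h_2$ are admissible.*

**Proof.** The maximality of $k$ gives $\mathfrak g\subset\mathfrak h_1$. In particular, $\{b_i,b_j\}$ and $\{b_i,H\}$ belong to $\mathfrak h_1$, and (A1) follows from the chain rule. In (A2), the gradient of $\varphi$ is in the span of the $b_i'$ almost everywhere on $\mathcal B$, and hence everywhere on $\mathcal B$.

The space $\mathfrak h_2$ contains $H$ and the $K_j$ by Lemma 4.1, so (A1) follows from the Leibniz and Jacobi identities. In (A2), analyticity provides $\psi_1,\dots,\psi_r\in\mathcal A$ and an open set of positions of full measure on which $\varphi'=\sum c_i\psi_i'$ with smooth $c_i$. Over this set, $\{\varphi,w\}=\varphi'^{\rm T}\partial_pw=0$. The last equation involves no derivatives in $q$. Multiplying test functions by cutoffs in $q$ and using dominated convergence extends it to $\mathbb R^{2n}$. $\square$

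## 5. Position Functions and Equidistant Level Sets

In this section and the next, $\mathfrak h$ is any admissible space. We write $q\sim\tilde q$ if all functions in $\mathcal A$ take equal values at $q$ and $\tilde q$.

For a subspace $Z\subset\mathbb R^n$, let $\partial_z$ denote the orthogonal projection of the gradient onto $Z$, and put
$$
\Gamma_Z(\varphi,\psi):=\partial_z\varphi^{\rm T}\partial_z\psi,\qquad N_q^Z:=\{\partial_z\varphi(q):\varphi\in\mathcal A\}.
$$
A point $q$ is *$Z$-regular* if $\dim N^Z_q$ takes its largest value there. By analyticity, such points form an open set of full measure, and a line through one of them contains only isolated points which are not $Z$-regular.

If $\mathcal A$ is closed under $\Gamma_Z$, then $|\partial_z\varphi|$, for $\varphi\in\mathcal A$, and $\dim N^Z_q$ take equal values at equivalent points. This is always so for $Z=\mathbb R^n$, because
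$$
\varphi'^{\rm T}\psi'=\{\varphi,\{\psi,H\}\}.
$$
For this choice, we omit $Z$ from the notation. A smaller subspace will be used in Section 6.

**Lemma 5.1.** *Suppose that $\mathcal A$ is closed under $\Gamma_Z$. For $\varphi\in\mathcal A$ and $s\in\mathbb R$, put $\theta_s(q):=q+s\,\partial_z\varphi(q)$.*

*(a) If $q\sim\tilde q$, and $\psi$ is an analytic function with $\Gamma_Z(\psi,\mathcal A)\subset\mathcal A$, then*
$$
\psi(\theta_s(q))-\psi(q)=\psi(\theta_s(\tilde q))-\psi(\tilde q).
$$
*In particular, $\theta_s(q)\sim\theta_s(\tilde q)$.*

*(b) If $v\in N_q^Z$ and $q+sv$ is $Z$-regular, then $v\in N^Z_{q+sv}$.*

**Proof.** Near any given point and for small $s$, the relation
$$
\Phi_s\circ\theta_s=\varphi+\tfrac s2|\partial_z\varphi|^2
$$
defines a jointly analytic function $\Phi_s(q)$. Differentiation gives
$$
(\partial_z\Phi_s)\circ\theta_s=\partial_z\varphi,\qquad \partial_s\Phi_s=-\tfrac12\Gamma_Z(\Phi_s,\Phi_s). \tag{5.1}
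$$
Thus, $\Phi_s=\sum_ks^k\varphi_k$, where $\varphi_0=\varphi$ and $(k+1)\varphi_{k+1}=-\frac12\sum_{i+j=k}\Gamma_Z(\varphi_i,\varphi_j)$. All the $\varphi_k$ are globally defined and belong to $\mathcal A$. For $k\ge1$,
$$
\partial_s^k(\psi\circ\theta_s)\big|_{s=0}=(\partial_s+\Gamma_Z(\Phi_s,\cdot))^k\psi\,\big|_{s=0}\in\mathcal A .
$$
The two sides in (a) are analytic in $s\in\mathbb R$ and have the same Taylor series at zero, which proves (a).

For (b), write $v=\partial_z\varphi(q)$. By (5.1), $v=\sum_ks^k\partial_z\varphi_k(q+sv)\in N^Z_{q+sv}$ for small $s$. Let $r:=\max_q\dim N^Z_q$. For any $\psi_1,\dots,\psi_r\in\mathcal A$, the multivector $v\wedge\partial_z\psi_1\wedge\dots\wedge\partial_z\psi_r$ vanishes at $q+sv$ for small $s$, and hence for all $s$. At a $Z$-regular point, the $\partial_z\psi_i$ can be chosen to be independent, which gives (b). $\square$

The equivalence class of a regular point will be called a *leaf*. By the constant rank theorem, a leaf is a closed, possibly disconnected submanifold with normal spaces $N_q$. A continuous function is *basic* if it is constant on every leaf. By (A2), analytic basic functions belong to $\mathcal A$. We denote closed balls by $B(q,\rho)$ and the distance to a set $C$ by $d_C$.

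**Lemma 5.2.** *The distance to a leaf is basic. If $b$ is basic and $\rho>0$, then $\max_{B(q,\rho)}b$ and $\min_{B(q,\rho)}b$ are basic functions of $q$. The distance to a nonempty sublevel set $\{b\le c\}$ is also basic.*

**Proof.** Let $q\sim\tilde q$ be regular, and let $q+v$ be a point of a leaf $L$ nearest to $q$. Then $v\in N_{q+v}$, and Lemma 5.1(b) gives $v=\varphi'(q)$ for some $\varphi\in\mathcal A$. By Lemma 5.1(a), $\tilde q+\varphi'(\tilde q)\in L$, and $|\varphi'(\tilde q)|=|v|$. Hence, $d_L(\tilde q)\le d_L(q)$, with equality by symmetry.

The balls $B(q,\rho)$ and $B(\tilde q,\rho)$ therefore meet the same leaves. Since regular points are dense, $b$ has the same extrema on both. Finally, the distance from $q$ to $\{b\le c\}$ is at most $\rho$ if and only if $\min_{B(q,\rho)}b\le c$. $\square$

We now use a soul construction (cf. [4, 12]) to find an affine subspace around which all leaves are arranged.

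**Lemma 5.3.** *After a shift of the origin, there is an orthogonal decomposition $\mathbb R^n=Y\oplus Z$, with $q=(y,z)$ and $\nu:=\dim Z$, which has the following properties.*

*(a) $|y|^2\in\mathcal A$.*

*(b) For each tube $\{|y|\le\rho\}$, there is a ball which meets all the leaves contained in the tube. Every $\varphi\in\mathcal A$ and its gradient are bounded on each tube.*

*(c) For each nonzero $\varphi\in\mathcal A$, there are $\rho,\varepsilon>0$ such that the set $\{|y|\le\rho,\ |z|\le R,\ |\varphi|\ge\varepsilon\}$ has measure at least $\varepsilon R^\nu$ for all large $R$.*

**Proof.** Fix a leaf $L$ and a point $q_0\in L$. Let $C$ be the closed convex hull of $L$.

*Step 1: $d_C$ is basic.* By Lemma 5.2, it suffices to show that
$$
d_C(q)=\lim_{t\to\infty}\Big(\max_{B(q,t)}d_L-t\Big)^+ .
$$
The limit exists because $d_L$ is 1-Lipschitz, which makes the expression nonincreasing in $t$. If $q\notin C$, moving from $q$ directly away from $C$ shows that the limit is at least $d_C(q)$.

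Conversely, suppose that the limit is $c>0$. Then there are $a_k\in B(q,k)$ with $|a_k-a|\ge k+c\ge|a_k-q|+c$ for all $a\in L$. A limit direction $v$ of $a_k-q$ satisfies $v^{\rm T}(q-a)\ge c$ for all $a\in L$, and hence for all $a\in C$. Thus, $d_C(q)\ge c$.

*Step 2: $d_L$ is bounded on $C$.* Otherwise, there are regular points $a_k$ with $d_C(a_k)\le1$ and $d_L(a_k)\to\infty$. Both functions are basic, so we may take $a_k$ to be a point of its leaf nearest to $q_0$. The distance to that leaf is constant on $L$, whence $|a_k-a|\ge|a_k-q_0|$ for all $a\in L$.

Pass to a subsequence along which the direction of $a_k-q_0$ tends to $v$. Then $v^{\rm T}(a-q_0)\le0$ on $L$, and hence on $C$. This gives $v^{\rm T}(a_k-q_0)\le1$, whereas the left-hand side tends to infinity.

*Step 3: normal rays.* Let $Z$ be the largest subspace with $C+Z=C$, and put $Y:=Z^\perp$. Then $C=C_1\times Z$, where $C_1\subset Y$ contains no line. If $Y=\{0\}$, then (a) is trivial and we go directly to Step 6.

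Otherwise, let $\Lambda(q)$ be the set of $s\ge0$ for which some unit vector $v$ satisfies
$$
d_C(q+tv)=t-s\qquad\text{for all }t\ge s. \tag{5.2}
$$
Equivalently, $q+sv\in C$ and $v$ is an outward normal to $C$ at this point. In particular, $v\in Y$.

The set $\Lambda(q)$ is the same at all points of a leaf. Indeed, let $q\sim\tilde q$ be regular, let (5.2) hold, and choose $t>s$ with $q+tv$ regular. At that point, the basic function $d_C$ has gradient $v$, so $v\in N_{q+tv}$. By Lemma 5.1(b), $v=\varphi'(q)$ with $\varphi\in\mathcal A$. By Lemma 5.1(a) and continuity, (5.2) also holds for $\tilde q$ and the unit vector $\varphi'(\tilde q)$.

The set $\Lambda(q_0)$ is bounded. Otherwise, there are $s_k\to\infty$ and outward normals $v_k\to v$ with $q_0+s_kv_k\in C$. Then $C$ contains the ray from $q_0$ in the direction $v$. This forces $v_k^{\rm T}v\le0$ for all $k$, a contradiction.

*Step 4: $C_1$ is compact.* Suppose not. Its recession cone is then nontrivial and contains no line. The convex hull of the unit vectors of this cone does not contain zero; let $e$ be the direction of its point of least norm. Then $e$ belongs to the cone and has positive inner product with all its nonzero vectors. Hence,
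$$
C_2:=\{a\in C_1:\ e^{\rm T}a\le e^{\rm T}q_0+1\}
$$
is compact.

By Step 2, there are $q_t=(y_t,z_t)\in L$ with $q_t=te+O(1)$ as $t\to\infty$. Let $a_t$ be a point of $C_2$ farthest from $y_t$. Uniformly on $C_2$, we have $|a-y_t|=|y_t|-e^{\rm T}a+o(1)$. Thus, $e^{\rm T}a_t<e^{\rm T}q_0+1$ for large $t$, and $a_t$ is a local maximum of the distance from $y_t$ on $C_1$. It follows that $a_t-y_t$ is an outward normal at $a_t$. Therefore, $|a_t-y_t|\in\Lambda(q_t)=\Lambda(q_0)$. These numbers tend to infinity, contrary to Step 3.

*Step 5: the centre.* The farthest point of $C_1$ gives
$$
\max\Lambda(q)=\max_{a\in C_1}|y-a|,
$$
so this function is basic. Its square is strictly convex and coercive in $y$. Take its unique minimiser as the origin of $Y$. Then $\{y=0\}$ is a sublevel set of a basic function. By Lemma 5.2, $|y|$ is basic, which proves (a).

*Step 6: tubes.* By Steps 2 and 4, $d_L$ is bounded by some constant $c$ on a given tube. By Lemma 5.2, every leaf in the tube meets $B(q_0,c)$. Consequently, each element of $\mathcal A$ is bounded on the tube. This applies to $|\varphi'|^2$ as well, which proves (b).

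A nonzero $\varphi\in\mathcal A$ takes a nonzero constant value on some leaf $\tilde L$, which lies in a tube by (a). By (b), $|\varphi|$ is bounded away from zero on a neighbourhood of $\tilde L$ of fixed width. Since $d_{\tilde L}$ is constant on $L$, it is bounded on $\{y=0\}$. Thus, $\tilde L$ meets every ball of a certain fixed radius centred on $\{y=0\}$. Packing such balls proves (c). $\square$

## 6. Splitting of the Hamiltonian

We keep the coordinates of Lemma 5.3 and put
$$
V_Z(z):=V(0,z),\qquad H_Z:=\tfrac12|p_z|^2+V_Z(z).
$$
For an analytic function $\varphi$, let
$$
\varphi^{[k]}(y,z):=\frac1{k!}\,\partial_\lambda^k\varphi(\lambda y,z)\big|_{\lambda=0}
$$
be its Taylor component of degree $k$ in $y$.

**Lemma 6.1.** *An analytic function $\varphi$ belongs to $\mathcal A$ if and only if all $\varphi^{[k]}$ do. Moreover, $V-V_Z\in\mathcal A$ and $|p_y|^2\in\mathfrak h$. The space $\mathfrak h$ is closed under $a\mapsto\{a,H_Z\}$, and $\mathcal A$ is closed under $\Gamma_Z$.*

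**Proof.** Apply Lemma 5.1(a), with the full gradient, to the function $\frac12|y|^2$. It shows that $(y,z)\sim(\tilde y,\tilde z)$ implies $(\lambda y,z)\sim(\lambda\tilde y,\tilde z)$ for all real $\lambda$. Hence, the components of any $\varphi\in\mathcal A$ are basic and belong to $\mathcal A$. Conversely, if all components are basic, then so is $\varphi$, by analytic continuation in $\lambda$.

Since $y^{\rm T}p_y=\{\frac12|y|^2,H\}\in\mathfrak h$, the operator
$$
\mathcal E a:=\{a,y^{\rm T}p_y\}=y^{\rm T}\partial_ya-p_y^{\rm T}\partial_{p_y}a
$$
preserves $\mathfrak h$, and $\mathcal EH=\mathcal EV-|p_y|^2\in\mathfrak h$. Applying $\mathcal E+2$ removes the momentum term, so $(\mathcal E+2)\mathcal EV\in\mathcal A$. The $k$th component of this function is $k(k+2)V^{[k]}$. Thus, $V^{[k]}\in\mathcal A$ for $k\ge1$.

It follows that $V-V_Z$ and $\mathcal EV$ belong to $\mathcal A$. Therefore, $|p_y|^2$ and $H-H_Z$ belong to $\mathfrak h$. The remaining assertions follow from (A1) and the identity $\Gamma_Z(\varphi,\psi)=\{\varphi,\{\psi,H_Z\}\}$. $\square$

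Our aim is to show that the functions in $\mathcal A$ do not depend on $z$. Geometry alone does not give this, since the leaves could be helices winding around $\{y=0\}$. Such winding will be excluded by confinement.

Suppose, for the time being, that $r:=\max_q\dim N_q^Z\ge1$. Choose $\psi_1,\dots,\psi_r\in\mathcal A$ such that
$$
\delta:=\det(\Gamma_Z(\psi_i,\psi_j))_{1\le i,j\le r}\in\mathcal A
$$
is not identically zero. At a $Z$-regular point, let $T_q$ be the orthogonal complement of $N_q^Z$ in $Z$, and let $\Pi(q)$ be the orthogonal projection of $Z$ onto $T_q$. The matrix $\delta\Pi$ extends analytically to $\mathbb R^n$.

**Lemma 6.2.** *If $\varphi\in\mathcal A$ and $\delta(q)\ne0$, then $\partial_z^2\varphi(q)\,\xi=0$ for all $\xi\in T_q$.*

**Proof.** We may assume that $r<\nu$. Near a $Z$-regular point and for fixed $y$, every element of $\mathcal A$ is a function of $r$ elements with independent $z$-gradients. By the chain rule, the map
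$$
B_v:T_q\to Z,\qquad B_v\xi:=\partial_z^2\varphi(q)\,\xi,
$$
depends only on $v:=\partial_z\varphi(q)$, and does so linearly. Write $B_v=S_v+A_v$, where $S_v:=\Pi B_v$ is symmetric and $A_v$ takes values in $N_q^Z$. With the Frobenius norm, put
$$
\kappa(q):=\max\{\|B_v\|:\ v\in N^Z_q,\ |v|\le1\}.
$$

*Step 1: the Jacobian of free motion.* Fix $y$, and consider the vector bundle
$$
\mathcal N:=\{(z,v):\ q=(y,z)\ \text{is }Z\text{-regular},\ v\in N_q^Z\}\subset Z\times Z
$$
with the measure $d\mu=dv\,dz$. By Lemma 5.1(b), the injective map $(z,v)\mapsto(z+sv,v)$ takes into $\mathcal N$ those points of $\mathcal N$ for which $q+sv$ is $Z$-regular. We claim that its Jacobian with respect to $\mu$ is
$$
j_s(z,v)=\big|(\xi_1+sB_v\xi_1)\wedge\dots\wedge(\xi_{\nu-r}+sB_v\xi_{\nu-r})\big|, \tag{6.1}
$$
where $(\xi_i)$ is an orthonormal basis of $T_q$.

Let $(e_a)$ be an orthonormal basis of $N^Z_q$, and let $v=\partial_z\varphi(q)$. The tangent space to $\mathcal N$ at $(z,v)$ has the basis
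$$
(\xi_i,B_v\xi_i),\qquad(e_a,\partial_z^2\varphi\,e_a),\qquad(0,e_a),
$$
whose $\mu$-volume is $1$. Restrict the standard symplectic form of $Z\times Z$ to this space. Since $\partial_z^2\varphi$ is symmetric, the first group of vectors spans its kernel, and the other two form a symplectic basis of the quotient. Hence, $\mu$ is the product of the Euclidean volume of the $z$-components on the kernel and the symplectic volume on the quotient.

Free motion preserves the symplectic form, and it acts on the $z$-components of the kernel by $\xi\mapsto\xi+sB_v\xi$. This proves (6.1). It also shows that
$$
\xi\mapsto\xi+sB_v\xi\ \text{ is injective on }T_q\text{ whenever }q+sv\text{ is }Z\text{-regular}. \tag{6.2}
$$

*Step 2: an averaged bound.* Below, $c$ denotes constants depending only on $n$. For $0\le s\le R$, free motion takes $\{|z|\le R,|v|\le1\}$ into $\{|z|\le2R,|v|\le1\}$. For each $(z,v)\in\mathcal N$, the point $q+sv$ is $Z$-regular for almost all $s$. A change of variables and integration in $s$ give
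$$
\int_{|z|\le R,\,|v|\le1}\bar j\,d\mu\le cR^\nu,\qquad \bar j:=\int_0^1j_{\tau R}\,d\tau .
$$
With $s=\tau R$, the multivector in (6.1) is a polynomial in $\tau$ of degree at most $n$. By equivalence of norms, its coefficients are bounded by $c\bar j$. Up to sign, their components include
$$
1,\qquad R\operatorname{Tr}S_v,\qquad\tfrac12R^2\big((\operatorname{Tr}S_v)^2-\|S_v\|^2\big),
$$
and all the entries of $RA_v$. Therefore, $R\|B_v\|\le c\bar j$. Since $B_v$ is linear in $v$,
$$
\int_{|z|\le R}\kappa(y,z)\,dz\le cR^{\nu-1}.
$$
Integrating in $y$ and comparing with Lemma 5.3(c), we obtain the following rule:

$(*)$ if $\gamma\in\mathcal A$ and, on each tube, $|\gamma|$ is almost everywhere at most a constant multiple of $\kappa^2$, then $\gamma=0$.

*Step 3: $A_v=0$.* For fixed $y$ and $\delta\ne0$, the map $(\psi_1,\dots,\psi_r)$ is locally a Riemannian submersion from the flat space $Z$ onto a domain with inverse metric $G^{ij}=\Gamma_Z(\psi_i,\psi_j)$. By O'Neill's formula [21], this domain has scalar curvature $3\sum_a\|A_{e_a}\|^2$.

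The scalar curvature is a polynomial in $1/\delta$, the $G^{ij}$ and their coordinate derivatives. The coordinate derivatives are $\sum_jG_{ij}\Gamma_Z(\psi_j,\cdot)$, and they preserve the algebra $\mathcal A[1/\delta]$. Hence, $\delta^k\sum_a\|A_{e_a}\|^2$ extends to an element of $\mathcal A$ for some $k$. Since $\delta$ is bounded on tubes, $(*)$ gives $A_v=0$ wherever $\delta\ne0$.

*Step 4: $S_v=0$.* Fix $\varphi\in\mathcal A$, and consider the analytic function
$$
\gamma:=\|(\delta\Pi)\,\partial_z^2\varphi\,(\delta\Pi)\|^2 .
$$
Where $\delta\ne0$, it equals $\delta^4\|S_v\|^2$ with $v=\partial_z\varphi(q)$. If $\lambda\ne0$ is an eigenvalue of $S_v=B_v$, then (6.2) shows that $-1/\lambda$ is a zero of
$$
s\mapsto\delta(q+s\,\partial_z\varphi(q)).
$$
This function has at most countably many zeros and, by Lemma 5.1(a), is the same for all points of a leaf. Thus, $\gamma$ takes at most countably many values on each leaf where $\delta\ne0$. Being continuous, it is locally constant on these leaves. By (A2), $\gamma\in\mathcal A$.

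Finally, $\gamma\le\delta^4|\varphi'|^2\kappa^2$. Lemma 5.3(b) and $(*)$ give $\gamma=0$. $\square$

**Lemma 6.3.** *The functions in $\mathcal A$ do not depend on $z$. In particular, (3.1) holds.*

**Proof.** Suppose that $r\ge1$, and let $\varphi\in\mathcal A$. By Lemma 6.2,
$$
\partial_z^2\varphi=\sum_{i,j}c_{ij}\,\partial_z\psi_i\,\partial_z\psi_j^{\rm T}\qquad\text{where }\delta\ne0.
$$
The identity
$$
2\,\partial_z\psi_i^{\rm T}\partial_z^2\varphi\,\partial_z\psi_j=\Gamma_Z(\psi_i,\Gamma_Z(\psi_j,\varphi))+\Gamma_Z(\psi_j,\Gamma_Z(\psi_i,\varphi))-\Gamma_Z(\varphi,\Gamma_Z(\psi_i,\psi_j))
$$
and Cramer's rule show that the functions $\delta^2c_{ij}$ extend to elements of $\mathcal A$. Since $\{\{\varphi,H_Z\},H_Z\}=p_z^{\rm T}\partial_z^2\varphi\,p_z-\Gamma_Z(\varphi,V_Z)$, we have
$$
\delta^2\,\Gamma_Z(\varphi,V_Z)=\sum_{i,j}\delta^2c_{ij}\{\psi_i,H_Z\}\{\psi_j,H_Z\}-\delta^2\{\{\varphi,H_Z\},H_Z\}\in\mathfrak h .
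$$
The left-hand side depends only on $q$, and (A2) allows us to divide by $\delta^2$. Thus, $\Gamma_Z(V_Z,\mathcal A)\subset\mathcal A$, and Lemma 5.1(a) applies to $\psi=V_Z$.

Take a regular point $q=(y,z)$ with $\delta(q)\ne0$, and a nonzero $v\in N^Z_q$. For $s$ outside a discrete set, $q_s:=q+sv$ is both regular and $Z$-regular. By Lemma 5.1(b), there is $\varphi_s\in\mathcal A$ with $\partial_z\varphi_s(q_s)=-sv$. All the points $q_s$ lie in one tube. By Lemma 5.3(b), $q_s$ is equivalent to a point $\tilde q_s=(\tilde y_s,\tilde z_s)$ in a ball independent of $s$. Lemma 5.1(a) now gives
$$
V_Z(z)-V_Z(z+sv)=V_Z(\tilde z_s+\partial_z\varphi_s(\tilde q_s))-V_Z(\tilde z_s).
$$
The right-hand side is bounded below uniformly in $s$. The left-hand side tends to $-\infty$ as $s\to\infty$, by (2.1). This contradiction shows that $r=0$.

Since $V-V_Z$ and the $K_j$ belong to $\mathcal A$, (3.1) follows. $\square$

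## 7. A Criterion for Convergence to Equilibrium

We use two results of Arzhantsev, Flenner, Kaliman, Kutzschebauch and Zaidenberg. Let $G$ be a group of polynomial automorphisms of $\mathbb C^{2n}$ generated by a family of connected algebraic subgroups.

- The group $G$ has a Zariski open orbit if and only if all its rational invariants are constant [2, Corollary 1.14].
- The tangent space to a $G$-orbit at any point is spanned by the tangent spaces to the orbits of the generating subgroups and their conjugates in $G$ [2, Proposition 1.8].

**Lemma 7.1.** *Suppose that there is neither a decoupled subsystem nor an angular integral. For every admissible $\mathfrak h$, there is a connected open set $O\subset\mathbb R^{2n}$ of full measure such that $\{a'(x):a\in\mathfrak h\}=\mathbb R^{2n}$ for all $x\in O$.*

**Proof.** Lemma 6.3 gives $Z=\{0\}$. With the origin chosen as in Lemma 5.3, that lemma and Lemma 6.1 show that $\mathfrak h$ contains the polynomials
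$$
|p|^2,\qquad|q|^2,\qquad V^{[k]},\qquad K_j^{[k]}\qquad(k\ge1,\ 1\le j\le m). \tag{7.1}
$$
Their Hamiltonian flows are polynomial shears, since each depends only on $p$ or only on $q$. Let $G$ be generated by these flows, acting on $\mathbb C^{2n}$ with complex times.

Suppose that $G$ has a nonconstant invariant polynomial. Taking the real or imaginary parts of its coefficients gives a nonconstant real polynomial $J$ which commutes with all of (7.1). By analyticity, $J$ satisfies (3.2). The flows of $|p|^2$ and $|q|^2$ generate $SL_2$, acting on the $n$ pairs $(q_j,p_j)$. By the first fundamental theorem of invariant theory [25], $J$ is a polynomial in the determinants $q_jp_k-q_kp_j$. It is therefore an angular integral, which is excluded.

It follows that $G$ preserves no algebraic hypersurface. Indeed, each generating flow $\phi_t$ would preserve each irreducible component $\{J=0\}$, with $J$ irreducible. Then $J\circ\phi_t=c(t)J$, where $c$ is a polynomial without complex zeros. Hence, $c=1$, and $J$ would be invariant.

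The zeros and poles of a nonconstant rational invariant would form an invariant hypersurface. Thus, all rational invariants are constant, and $G$ has a Zariski open orbit. Its complement is invariant, so it has complex codimension at least two. The real points of the complement form a real algebraic set of dimension at most $2n-2$. Consequently, the set $O$ of real points of the orbit is open, connected and of full measure.

Bracketing with any of the polynomials (7.1) is locally nilpotent on polynomials. Therefore, composition with an element of $G$ preserves the complex Lie algebra generated by (7.1). The conjugates of the generating flows thus have their Hamiltonians in this Lie algebra. By the second result quoted above, its Hamiltonian vector fields span $\mathbb C^{2n}$ at every point of the open orbit. The Lie algebra is spanned by real polynomials belonging to $\mathfrak h$, so their gradients span $\mathbb R^{2n}$ on $O$. $\square$

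We can now prove the main result.

**Theorem 7.2.** *For the system (2.2), (2.3) with constant mass, under the analyticity and confinement assumptions (2.1), the following are equivalent.*

*(a) The system thermalises.*

*(b) For every initial PDF with $\mathcal F(0)<\infty$, at least one of $\mathcal G(t)$, $\mathcal H(t)$ tends to zero.*

*(c) There is neither a decoupled subsystem nor an angular integral.*

*(d) The parabolic Hörmander condition holds at one point at least, that is, $\Omega\ne\emptyset$.*

*(e) There is an open set of full measure in $\mathbb R^{2n}$, any point of which can be steered to any other by the system*
$$
\dot q=p,\qquad\dot p=-V'(q)+K'(q)^{\rm T}\alpha(t), \tag{7.2}
$$
*with a piecewise constant control $\alpha$.*

*When these conditions hold, $\Omega$ is connected and serves as the set in (e).*

**Proof.** Assume (c), and apply Lemma 7.1 to the two spaces of Lemma 4.3. For $\mathfrak h_1$, the set $O$ meets the box $\mathcal B$. Hence, $k=2n$ in the definition of $\mathfrak h_1$, which is (d). For $\mathfrak h_2$, the indicator of a component of $\Omega$ has zero distributional gradient on the connected set $O$. It is therefore constant almost everywhere, so $\Omega$ has only one component. Lemma 4.2 gives (a), which implies (b).

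For (e), we use the following theorem [5]. On a connected manifold, an analytic control-affine system is controllable if its vector fields are bracket generating everywhere and the recurrent points of its drift are dense. The set $\Omega$ is connected and invariant under the drift of (7.2). The bracket condition holds on it, and Poincaré's recurrence theorem applies because the sublevel sets of $H$ are compact. This proves (e).

Conversely, suppose that (c) fails. The invariant PDF of Lemma 3.1 contradicts (a) and (b). The function $J$ in (3.3) is constant along the solutions of (7.2), which contradicts (e). It also commutes with $\mathfrak g$, so $J'=0$ on $\Omega$. Since $J$ is analytic and nonconstant, $\Omega$ is empty. $\square$

The first corollary turns the correspondence described in [24] into an implication.

**Corollary 7.3.** *Under the assumptions of Theorem 7.2, suppose that the solutions of the noise-free system*
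$$
\dot q=p,\qquad\dot p=-V'(q)-F(q)p \tag{7.3}
$$
*satisfy $p(t)\to0$ for a set of initial states of positive measure. Then the stochastic system thermalises. This is the case, in particular, if (7.3) has a locally asymptotically stable equilibrium.*

**Proof.** The trajectories of (7.3) are bounded, because $H$ does not increase. If $p(t)\to0$, then all angular momenta tend to zero. An angular integral is conserved by (7.3), so it would be constant on a set of positive measure, which is impossible.

In a decoupled subsystem, $(z,p_z)$ follows a Hamiltonian flow with compact energy sublevel sets. Almost every initial state is recurrent and has $p_z\ne0$, so $p_z(t)$ does not tend to zero. Hence, Theorem 7.2(c) holds. $\square$

The second corollary excludes angular integrals by a computation at a single point.

**Corollary 7.4.** *Under the assumptions of Theorem 7.2, let $q_*$ be a critical point of $V$, and put $A:=V''(q_*)$. Let $E$ be the largest $A$-invariant subspace of $\ker K'(q_*)$. If the eigenvalues of $A|_E$ are simple and nonzero, then the system thermalises if and only if it has no decoupled subsystem.*

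**Proof.** Suppose that $J$ is an angular integral. Its homogeneous components in $p$ also commute with $|p|^2$, $V$ and the $K_j$. We may thus take $J$ to be homogeneous of positive degree in $p$.

Move the origin to $q_*$, and let $J_0\ne0$ be the part of $J$ of lowest degree in $q$. The lowest-order terms of the commutation relations show that $J_0$ commutes with $|p|^2$, $q^{\rm T}Aq$ and the entries of $K'(q_*)q$.

The position functions commuting with $J_0$ form an algebra. By the Jacobi identity, it is closed under $(\varphi,\psi)\mapsto\varphi'^{\rm T}\psi'$. It therefore contains $q^{\rm T}A^kq$ for $k\ge1$, and the entries of $K'(q_*)A^kq$ for $k\ge0$. The latter span all linear functions vanishing on $E$. Subtracting products of these, we obtain $\sum_a\lambda_a^kq_a^2$ for all $k\ge1$, where $q_a$ are eigencoordinates on $E$ with eigenvalues $\lambda_a$.

By the Vandermonde determinant, each $q_a^2$ commutes with $J_0$. Hence, $\partial_pJ_0=0$, a contradiction. $\square$

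The criterion also has a consequence when the Einstein relation fails, as it does for several baths at different temperatures.

**Corollary 7.5.** *Assume (2.1) and condition (c) of Theorem 7.2. Replace $F$ in (2.2) by $K'^{\rm T}\widetilde\Sigma K'$, where $\widetilde\Sigma(q)$ is any smooth matrix, and suppose that no solution explodes. Then there is at most one invariant PDF.*

**Proof.** The new damping force can be absorbed into the control in (7.2), and the set $\Omega$ is unchanged. An invariant PDF is smooth on $\Omega$ by [14]. Its support meets $\Omega$ and, by the support theorem [23], is forward invariant under (7.2). Theorem 7.2(e) shows that the support is $\mathbb R^{2n}$.

If there were two invariant PDFs, the positive and negative parts of their difference would, after normalisation, also be invariant PDFs. One of them vanishes on the nonempty open subset of $\Omega$ where the other is positive. This contradicts full support. $\square$

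## 8. Examples and the Role of the Assumptions

The restriction to initial laws with a density is necessary. Let $n=2$, $K=q_1$ and $V=\frac12(q_1-q_2^2)^2+\frac12q_2^2$. The linearisation at the origin has one undamped mode, of frequency $1$. There is no decoupled subsystem, because $\partial_{q_1}\partial_{q_2}V\not\equiv0$. By Corollary 7.4, the system thermalises. However, the plane $q_2=p_2=0$ is invariant and carries a singular invariant measure.

Analyticity cannot be weakened to smoothness. Let $n=2$, $K=q_1$ and $V=|q|^2+\chi(q)$, where $\chi\ne0$ is smooth with compact support in $\{q_2>1\}$. Neither obstruction is present, since $\partial_{q_1}\partial_{q_2}\chi\not\equiv0$ and no nonconstant polynomial in $\ell_{12}$ commutes with $q_1$. Nevertheless, the set $\{\frac12p_2^2+q_2^2<1\}$ is invariant.

An angular integral of degree one is the Noether integral of a rotational symmetry of $V$ and $K$. We next show that higher degrees are needed in Theorem 7.2. The example uses the octonionic Hopf map, whose fibres are a classical example of a foliation not generated by isometries; see [22]. Its nine components have the form $y^{\rm T}C_ay$, with $y\in\mathbb R^{16}$. The symmetric matrices $C_1,\dots,C_9$ generate the full matrix algebra and satisfy
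$$
C_aC_b+C_bC_a=2\delta_{ab}I_{16},\qquad\sum_{a=1}^9(y^{\rm T}C_ay)^2=|y|^4. \tag{8.1}
$$

**Lemma 8.1.** *Let $q=(q_0,y)\in\mathbb R\times\mathbb R^{16}$, $K=q_0$ and*
$$
V=q_0^2+10|y|^2+\sum_{a=1}^9\sin(aq_0)\,y^{\rm T}C_ay .
$$
*This system has no decoupled subsystem, and no nontrivial one-parameter group of Euclidean motions preserves $V$ and $K$. Nevertheless, it does not thermalise.*

**Proof.** Since $V\ge|q|^2$, the assumptions (2.1) hold, and the origin is the unique minimiser. A vector $v$ in a decoupled subspace would lie in $\mathbb R^{16}$ and satisfy $v^{\rm T}\partial_y\partial_{q_0}V=0$ identically. This gives $C_av=0$, so $v=0$.

A one-parameter symmetry group fixes the origin and preserves $q_0$ and every $y^{\rm T}C_ay$. Its generator is a skew-symmetric matrix of order 16 commuting with all the $C_a$. It is therefore scalar, and hence zero.

Now consider
$$
J:=|y|^2|p_y|^2-\sum_{a=1}^9(y^{\rm T}C_ap_y)^2 .
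$$
This function is nonconstant, because the nine vectors $C_ay/|y|$ are orthonormal and do not span $\mathbb R^{16}$. The first identity in (8.1) gives $(C_by)^{\rm T}\partial_{p_y}J=0$ for every $b$. Differentiating the second gives $\sum_a(y^{\rm T}C_ay)C_ay=|y|^2y$, whence $y^{\rm T}\partial_{p_y}J=0$. Since $J$ is symmetric in $y$ and $p_y$, we also have $p_y^{\rm T}\partial_yJ=0$.

Thus, $J$ satisfies (3.2) and commutes with $|q|^2$ and $|p|^2$. As in the proof of Lemma 7.1, it is an angular integral. $\square$

Finally, the model of [24] allows the mass matrix to depend on the position. Corollary 7.3 is false in that generality. Let $q=(q_0,q_1,q_2)$, $r^2:=q_1^2+q_2^2$, $\ell:=q_1p_2-q_2p_1$ and
$$
H=\tfrac12\big(|p|^2+q_1^2\ell^2\big)+\tfrac12(q_0-r^2)^2+\tfrac12r^2 .
$$
The kinetic energy is a positive definite quadratic form in $p$. With $e_0=(1,0,0)^{\rm T}$ and a scalar Wiener process $W$, consider
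$$
dQ=\partial_pH\,dt,\qquad dP=-\partial_qH\,dt+e_0\big(-\tfrac12\beta P_0\,dt+dW\big). \tag{8.2}
$$

**Lemma 8.2.** *The origin is globally asymptotically stable for the noise-free version of (8.2). Nevertheless, (8.2) has an invariant PDF with $\mathcal G=0$ and $\mathcal H=\ln2$.*

**Proof.** Without noise, $\dot H=-\frac12\beta p_0^2$. By the BKL principle, it suffices to show that the only trajectory with $p_0\equiv0$ is the origin. On such a trajectory, $q_0=r^2$ is constant. If $r=0$, the trajectory is the origin.

Suppose that $r>0$. In polar coordinates $(r,\theta)$, the kinetic energy is $\frac12(p_0^2+p_r^2+b\ell^2)$, where $b:=r^{-2}+r^2\cos^2\theta$. Along the trajectory, $p_r=0$, the quantity $b\ell^2$ is constant, and
$$
\tfrac12\ell^2\partial_rb+r=0 .
$$
Hence, $\ell\ne0$, and $\dot\theta=b\ell$ is bounded away from zero. The trajectory covers the whole circle, on which $\partial_r\ln b=-2r/(b\ell^2)$ must be constant. But this derivative equals $-2/r$ at $\theta=\pi/2$, and $-\frac2r\cdot\frac{1-r^4}{1+r^4}$ at $\theta=0$. This contradiction proves stability.

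With noise, the drift of $H$ is at most $\frac12$, so the process does not explode, and $f_*$ is invariant as in Lemma 2.1. The angular momentum satisfies
$$
\dot\ell=q_1q_2\,\ell^2,
$$
so its sign never changes. Therefore, $2f_*\mathbf 1_{\{\ell>0\}}$ is an invariant PDF. Since $h_*$ is even in $p$ and $\ell$ is odd, its position PDF is $g_*$. Its conditional momentum PDF is $2h_*$ on a half-space, which gives $\mathcal H=\ln2$. $\square$

## 9. Conclusion

For Langevin systems in $\mathbb R^n$ with constant mass, an analytic confining potential and analytic coupling functions, we have identified all obstructions to convergence of the PDF to equilibrium. They are decoupled subsystems and conserved polynomials in the angular momenta. The criterion does not involve the temperature or the strength of the damping. It shows that, in this class, the deterministic BKL condition near one stable equilibrium suffices for the relative entropy to tend to zero from any finite initial value. With position-dependent mass, a system can lose all its energy in the absence of noise and still retain one bit of information in its conditional momentum distribution when noise is present. A classification for such systems, and for position spaces with angular variables, is not given here.
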